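\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IT}{\mathsf{IT}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathbf 1}

\title{On the exact convergence rate of the relaxed greedy deterministic column method for tall Gaussian problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed greedy deterministic column (RGDC) method of Wu, Cui and Zuo updates all coordinates whose loss exceeds a threshold set by a relaxation parameter $\theta$. Its known convergence bound depends on the blocks that the iteration happens to select. We determine the actual rate when the $m$-by-$n$ matrix and the solution are independent standard Gaussian, the initial guess is zero, $\theta\in(0,1)$ is fixed, and $n(\log n)^{1+c}\le m\le n^{3-c}$. With probability tending to one, the squared relative error in the maximum norm after $k$ steps is $\theta^k$, up to a constant factor, down to any fixed power of $n/m$. Reaching the relative Euclidean error $(n/m)^{y/2}$, for a fixed non-integer $y>0$, takes $(\lceil y\rceil+o(1))n$ column updates whatever $\theta$ is. The range of $m$ is essentially sharp: the law $\theta^k$ fails for $n\ll m\ll n\log n$ and for $m\ge n^{3+c}$.
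\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{m\times n}$ have full column rank and let $b\in\mathbb R^m$. We study the iterative computation of the least-squares solution
\begin{equation}\label{ls}
x^*=\arg\min_{x\in\mathbb R^n}\|b-Ax\|.
\end{equation}

Coordinate descent solves \eqref{ls} by working on one column at a time. Bai and Wu \cite{BW} proposed to draw this column from among those whose loss exceeds an adaptive threshold, and Zhang and Guo \cite{ZG} added a relaxation parameter $\theta$ to the threshold. Block methods use all the admissible indices at once. Examples are the greedy block Gauss--Seidel method \cite{LZ}, the fast deterministic block Kaczmarz (FDBK) method \cite{CH}, and the relaxed greedy deterministic row (RGDR) and column (RGDC) methods of Wu, Cui and Zuo \cite{WCZ}. A related selection rule appears in stagewise weak gradient pursuit \cite{BD}.

The convergence factors in \cite{CH,LZ,WCZ} involve the selected block, which is unknown before the run and may be a singleton. For a tall Gaussian matrix, the resulting a priori guarantee for RGDC is of order $n$ iterations per digit. Yet the experiments in \cite{WCZ} gain four digits in fewer than $n$ iterations, and the count depends strongly on $\theta$. The choice of $\theta$ is left there as an open problem. For greedy single-row methods, an acceleration on Gaussian matrices was studied in \cite{HM,HN}, assuming that the iterate is independent of many of the rows.

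In this work we analyze the unmodified RGDC method on the Gaussian test problem of \cite{WCZ}, without any independence assumption on the iterates. For fixed $\theta\in(0,1)$ and $n(\log n)^{1+c}\le m\le n^{3-c}$, we prove that with high probability
\begin{equation}\label{law}
\|x^{(k)}-x^*\|_\infty^2\asymp\theta^k\,\|x^*\|_\infty^2
\qquad\text{for }k=O(\log(m/n)).
\end{equation}
In this setting, therefore, the relaxation parameter is itself the convergence factor. We also determine the total number of column updates, and show that \eqref{law} fails just outside the stated range of $m$.

The difficulty is that a single outlying residual can raise the threshold and shrink the block to one index. Outliers must therefore be excluded entry by entry, over an unbounded number of steps and after the columns have been used repeatedly. We start from the Gaussian conditioning technique of Bolthausen \cite{Bo} and Bayati and Montanari \cite{BM}. Non-asymptotic descriptions of iterations with Lipschitz or smoother updates are given in \cite{Han,LW,Re}. RGDC, however, is discontinuous, depends on an extreme entry, and uses the column norms, which are nonlinear in $A$. We handle the norms by a change of measure. We then exclude outliers by proving inductively that the span of the past errors contains no vector concentrated on a few coordinates.

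Section \ref{s2} recalls the method. Section \ref{s3} contains the theorems and their proofs, and Section \ref{s4} compares them with the published experiments.

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. Logarithms are natural, and
\[
\delta=\sqrt{n/m},\qquad \lambda=\log(m/n),\qquad L=\log n .
\]
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants depending only on the fixed parameters, and $c$ denotes a positive constant of this kind. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

\section{The relaxed greedy deterministic column method}\label{s2}
Let $a_l$ be the $l$-th column of $A$, and let $\varphi_l(x)=|a_l^T(b-Ax)|^2/\|a_l\|^2$ be its loss.

\medskip
\noindent{\bf The RGDC method} \cite{WCZ}. {\it Choose $x^{(0)}$ and $\theta$. At step $k=0,1,\dots$, let $V_k$ consist of the indices $l$ with
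\begin{equation}\label{rule}
\varphi_l(x^{(k)})\ge\theta\max_{j}\varphi_j(x^{(k)})+(1-\theta)\sum_{j}\frac{\|a_j\|^2}{\|A\|_F^2}\varphi_j(x^{(k)}).
\end{equation}
Let $\xi_k$ equal $A^T(b-Ax^{(k)})$ on $V_k$ and zero elsewhere, and put}
\[
x^{(k+1)}=x^{(k)}+\frac{\|\xi_k\|^2}{\|A\xi_k\|^2}\,\xi_k .
\]

If $A^TA$ is available, step $k$ costs
\begin{equation}\label{flops}
2n|V_k|+\tfrac32|V_k|^2+O(n)
\end{equation}
flops in the implementation of \cite{WCZ}. The known estimate is as follows.

\begin{theorem}[{\cite[Theorem 3.2]{WCZ}}]\label{old}
There are explicit numbers $\gamma_k\ge1$ such that, for $k\ge1$,
\[
\|A(x^{(k+1)}-x^*)\|^2\le\Big(1-\gamma_k\frac{\|A_{:,V_k}\|_F^2}{\|A\|_F^2}\,\frac{\sigma_{\min}^2(A)}{\sigma^2_{\max}(A_{:,V_k})}\Big)\|A(x^{(k)}-x^*)\|^2 .
\]
\end{theorem}

For a Gaussian matrix with $m/n\to\infty$, this factor is $1-(1+o(1))\gamma_k|V_k|/n$.

\section{The convergence rate of RGDC on Gaussian problems}\label{s3}

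\subsection{Main results}
We use the following model, which allows both consistent and inconsistent systems.

\medskip
\noindent{\bf (G)} {\it The entries of $A$ and $x^*$ are independent standard normal variables, $b=Ax^*+b_N$ for an arbitrary $b_N$ with $A^Tb_N=0$, and $x^{(0)}=0$.}
\medskip

Let $\IT(\epsilon)$ be the first $k$ with $\|x^{(k)}-x^*\|\le\epsilon\|x^*\|$.

\begin{theorem}\label{main}
Fix $\theta,c_0\in(0,1)$ and $D\ge1$. Assume {\rm(G)} and
\[
n(\log n)^{1+c_0}\le m\le n^{3-c_0}.
\]
There is a constant $C=C(\theta,c_0,D)$ such that {\rm(i)} and {\rm(ii)} hold w.h.p.

{\rm(i)} For all $0\le k\le D\log(m/n)$,
\begin{equation}\label{two}
C^{-1}\theta^k\le\frac{\max_l\varphi_l(x^{(k)})}{\max_l\varphi_l(x^{(0)})}\le C\theta^k,
\qquad
C^{-1}\theta^k\le\frac{\|x^{(k)}-x^*\|_\infty^2}{\|x^*\|_\infty^2}\le C\theta^k .
\end{equation}

{\rm(ii)} For all $\epsilon\in[(n/m)^D,1/2]$,
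\[
-\tfrac13\log\tfrac mn-C\ \le\ \IT(\epsilon)\log\tfrac1\theta-\log\log n-2\log\tfrac1\epsilon\ \le\ C .
\]
If in addition $\epsilon\ge\sqrt{n/m}\,\log(m/n)$, then
\[
\big|\IT(\epsilon)\log\tfrac1\theta-\log\log n-\tfrac43\log\tfrac1\epsilon\big|\le C .
\]

{\rm(iii)} If $\epsilon=(n/m)^{y/2}$ for a fixed non-integer $y>0$, then $n^{-1}\sum_{k<\IT(\epsilon)}|V_k|$ converges to $\lceil y\rceil$ in probability.
\end{theorem}

\begin{theorem}\label{sharp}
Assume {\rm(G)}, and fix $\theta,c_0\in(0,1)$ and $C\ge1$. W.h.p., each of the two estimates in \eqref{two} fails

{\rm(a)} for some $k\le 2\log\log n/\log(1/\theta)$, if $m/n\to\infty$ and $m=o(n\log n)$;

{\rm(b)} for some $k\le3\log n/\log(1/\theta)$, if $m\ge n^{3+c_0}$.
\end{theorem}

\subsection{A coordinatewise representation}
Put $H=A^TA/m$ and $w_l=\sqrt{H_{ll}}$. We use three standard consequences of Gaussian concentration and Bernstein's inequality \cite{Ve}. W.h.p., $\|H-I\|\lesssim\delta$. W.h.p., all entries of $H-I$ are $O(\sqrt{L/m})$. Finally, if $f$ is independent of $A$, then with probability at least $1-n^{-3}$,
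\begin{equation}\label{indep}
\|(H-I)f\|_\infty\lesssim\sqrt{L/m}\,\|f\| .
\end{equation}

Let $mM_k^2$ be the largest loss at step $k$, and let $m\tau_k^2$ be the right-hand side of \eqref{rule}. Then $\sqrt\theta M_k\le\tau_k\le M_k$. For positive numbers $d_l$, to be chosen below, define
\begin{gather*}
\Delta=\operatorname{diag}(d_l),\qquad \omega_l=w_l/d_l,\qquad G=A\Delta^{-1},\\
e_k=\Delta(x^*-x^{(k)}),\qquad r_k=G^TGe_k/m .
\end{gather*}
With $\alpha_k=m\|\xi_k\|^2/\|A\xi_k\|^2$, we have $M_k=\max_l|r_{k,l}|/\omega_l$, and RGDC reads
\begin{equation}\label{it}
V_k=\{l:|r_{k,l}|\ge\tau_k\omega_l\},\qquad
e_{k+1,l}=e_{k,l}-\alpha_kd_l^2\,r_{k,l}\one\{l\in V_k\}.
\end{equation}

We shall describe each coordinate by a point $X=(d,\omega,x,g)$, where $g=(g_0,\dots,g_T)$. A function of $X$ is called \emph{simple} if it is computed from $X$ and at most $L^3$ arbitrary real constants by a sequence of at most $L^3$ operations $+,-,\times,\div,\one\{\cdot\ge0\}$. It is \emph{$k$-simple} if, moreover, it does not involve $g_k,\dots,g_T$. These terms apply to sets through their indicators.

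\begin{lemma}\label{rep}
Assume {\rm(G)}, $m/n\to\infty$ and $1\le T=O(L)$. There is a law $\mu$ for $X$ under which $x,g_0,\dots,g_T$ are independent standard normal variables, independent of $(d,\omega)$, and for which the following holds w.h.p. There exist numbers $d_l$, a matrix $Q=[q_0,\dots,q_T]$ with orthonormal columns in $\mathbb R^n$, an upper triangular matrix $Z$, and a matrix $\Gamma$ with rows $\Gamma_l$, such that
\[
Y=Q(\sqrt m I+Z)+\Gamma\quad\text{and}\quad X_l=(d_l,\omega_l,x_l^*,\Gamma_l)
\]
have these properties.

{\rm(R1)} $|d_l-1|,|\omega_l-1|\le Lm^{-1/2}$, $\|Z\|\le L^4$ and $\|\Gamma_l\|^2\lesssim TL$.

{\rm(R2)} $Y^TQ$ is upper triangular and $G^TGQ=YY^TQ$. The space $\spn(q_0,\dots,q_k)$ is spanned by $e_0,\dots,e_k$ together with, if these are dependent, some coordinate vectors.

{\rm(R3)} For all simple sets $B$ simultaneously,
\[
\big|\#\{l:X_l\in B\}-n\mu(B)\big|\le L^8\big(1+\sqrt{n\mu(B)}\big).
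\]
\end{lemma}

\begin{proof}
\emph{Construction.} Given $G$, $d$, $x^*$ and any sequence of sets $\mathcal V=(V_0,\dots,V_{T-1})$, run the update in \eqref{it} with these sets. Obtain $q_0,q_1,\dots$ by applying Gram--Schmidt to $e_0$ and the successive search directions. If a direction lies in the current span, use instead the first coordinate vector outside that span. Let $U=[u_0,\dots,u_T]$ be the Gram--Schmidt basis of $Gq_0,\dots,Gq_T$. Put $Y=G^TU$, with columns $y_j$, and $\chi_j=u_j^TGq_j$. Then (R2) holds.

With auxiliary independent standard normal variables $\zeta_{ij}$, let the $j$-th column of $\Gamma$ be $y_j-\chi_jq_j+\sum_{i\le j}\zeta_{ij}q_i$. Thus $Z_{jj}=\chi_j-\sqrt m-\zeta_{jj}$, and $Z_{ij}=-\zeta_{ij}$ for $i<j$.

Suppose for the moment that $G$ is standard Gaussian and independent of $(x^*,d,\omega)$, and that $V_k$ depends only on these data and $y_0,\dots,y_k$. Each product $Gq_j$ or $G^Tu_j$ is taken with a vector determined by the past. By rotational invariance, the unobserved block of $G$ remains standard Gaussian; this is the conditioning argument of \cite{BM,Bo}. Hence:
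\begin{itemize}
\item $\chi_j^2$ is chi-square with $m-j$ degrees of freedom;
\item $\Gamma$ is standard Gaussian and independent of $(x^*,d,\omega)$;
\item given $Y$, the matrix $G^TG$ has the law of $YY^T+PG'^TG'P$, where $P=I-QQ^T$ and $G'$ is $(m-T-1)$-by-$n$ standard Gaussian.
\end{itemize}

\emph{Change of measure.} Fix $J\subset[n]$ with $|J|=T+1$. Put $d_l=1$ for $l\in J$. For $l\notin J$, take independent $z_l$ uniform on $[m,m+1]$ and put $d_l=\|a_l\|/\sqrt{z_l}$, so that $\|G_{:,l}\|^2=z_l=m\omega_l^2$. Let $\mathbb P$ be the resulting law. Let $\mathbb P'$ give $x^*$ and $(d_l,\omega_l)_{l\notin J}$ the same law, but make $G$ an independent standard Gaussian matrix.

Fix $\mathcal V$. Let $\mathcal E$ be an event determined by $x^*$, $(d_l,\omega_l)_{l\notin J}$, $Y$ and $\zeta$, on which
\begin{equation}\label{pivot}
\det(Q_{J,:})^2\ge(4n)^{-T-1}.
\end{equation}
We claim that
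\begin{equation}\label{com}
\mathbb P(\mathcal E)\le e^{O(TL)}\,\mathbb P'(\mathcal E).
\end{equation}
Let $p_\nu$ be the chi-square density with $\nu$ degrees of freedom. Under $\mathbb P$, the matrix $G$ has density $\prod_{l\notin J}\one\{m\le z_l\le m+1\}/p_m(z_l)$ with respect to Gaussian measure, where $z_l=\|G_{:,l}\|^2$. Given $G$, the density of $(d_l)_{l\notin J}$ depends only on $z$.

Now fix $d$ and $x^*$, let $G$ be standard Gaussian, and condition on $Y$. Reveal the columns of $G'P$ outside $J$ one at a time. Each is conditionally Gaussian with a covariance $s_l^2I$, and
\[
\prod_{l\notin J}s_l^2=\det P_{J^c,J^c}=\det(Q_{J,:})^2 .
\]
Its squared norm is $s_l^2$ times a chi-square variable with $m-T-2$ degrees of freedom, plus an independent variable. The conditional density of $z$ is therefore at most $\det(Q_{J,:})^{-2}(\sup p_{m-T-2})^{n-T-1}$. By Stirling's formula, $\sup p_{m-T-2}\le(1+O(T/m))\,p_m(t)$ for $t\in[m,m+1]$. Integrating over $z$, $Y$, $d$ and $x^*$ proves \eqref{com}.

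\emph{Union bound.} Prescribe $J$, the sets $V_k\cap J$ and the numbers $|V_k\setminus J|$. There are $e^{O(TL)}$ prescriptions. Each one defines a selection rule: outside $J$, take the prescribed number of indices with the largest $|r_{k,l}|/\omega_l$, breaking ties by index.

Under $\mathbb P'$ and this rule, the points $X_l$, $l\notin J$, are independent with a common law $\mu$. By \cite{GJ}, the sets defined by a program with $p$ real parameters and $t$ operations form a class of VC dimension $O(pt)$. There are $e^{O(L^4)}$ programs, so simple sets cut out at most $e^{O(L^7)}$ subsets of any $2n$ points. The relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL} then bounds the deviation in (R3), over $l\notin J$, by $O(\sqrt{n\mu(B)L^7}+L^7)$ with probability at least $1-e^{-L^3}$. By Gaussian tail bounds, the estimates for $Z$ and $\Gamma$ in (R1) fail with probability at most $e^{-C'TL}$. Here $C'$ can be made as large as we wish by enlarging the constant in (R1).

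For each $\mathcal V$, apply \eqref{com} to the event that $\mathcal V$ obeys the rule, \eqref{pivot} holds, and one of these estimates fails. Exactly one $\mathcal V$ obeys a given rule. Summing over $\mathcal V$, and then over the prescriptions, gives total probability $o(1)$.

Finally, consider the actual run. By the Cauchy--Binet formula, its unscaled ($d=1$) search space has an orthonormal basis with a squared maximal minor of at least $n^{-T-1}$. Let $J$ index that minor. Since all $d_l\le2$ w.h.p., \eqref{pivot} holds after scaling, and the run obeys one of the prescribed rules. The indices in $J$ change the deviation in (R3) by at most $T+1$. The bounds on $d_l$ and $\omega_l$ follow from those on the entries of $H$.
\end{proof}

We record some consequences. Put $W=G^TG/m-I$ and $E_k=\|e_k\|^2/n$. Then $\|W\|\lesssim\delta$ and $|\alpha_kd_l^2-1|\lesssim\delta$. Also $E_k\lesssim1$, because $\|Ge_k\|$ does not increase. Moreover,
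\begin{gather}
\tau_k^2=\theta M_k^2+(1-\theta)(1+O(\delta))E_k,\label{tau}\\
e_{k+1,l}=-(We_k)_l+O(\delta|r_{k,l}|)\quad(l\in V_k),\qquad
\sum_{l\in V_k}e_{k+1,l}^2\lesssim n\delta^2E_k .\label{reset}
\end{gather}

Let $c_k=Y^Te_k/m$. Its coordinates beyond index $k$ vanish, and $r_k=Yc_k$. Since $\|Y^Tf\|=\|Gf\|\asymp\sqrt m\|f\|$ on the range of $Q$, (R2) gives
\begin{equation}\label{dist}
|c_{k,k}|\asymp m^{-1/2}\operatorname{dist}\big(e_k,\spn(q_0,\dots,q_{k-1})\big).
\end{equation}
If $e_0,\dots,e_k$ are linearly independent, there are numbers $b_{ki}$ such that
\begin{equation}\label{site}
r_{k,l}=\Gamma_lc_k+\sum_{i\le k}b_{ki}e_{i,l}\qquad\text{for all }l.
\end{equation}
Together, \eqref{it} and \eqref{site} compute $e_{k,l}$ from $X_l$ in $O(T^2)$ operations, so it is the value of a $k$-simple function. Likewise, there are $k$-simple functions $h$ and $\sigma=-\alpha_kd^2c_{k,k}$ with
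\begin{equation}\label{fresh}
e_{k+1,l}=\sigma(X_l)\big(\Gamma_{l,k}+h(X_l)\big)\qquad(l\in V_k).
\end{equation}
The constants in these functions depend on the whole run. This is harmless because (R3) is uniform.

\subsection{Convergence analysis of RGDC}
Assume the hypotheses of Theorem \ref{main}. Let $T=\lceil D'\lambda\rceil$ for an arbitrary fixed $D'$, and put
\[
\eta=\delta^{c_0(1-\theta)/4},\qquad\kappa=(3-\theta)/2\in(1,3/2).
\]
By \eqref{indep}, $\|We_0\|_\infty\lesssim\delta\sqrt L$, and hence $\tau_0^2=(2\theta+o(1))L$. The assumptions on $m$ give $\delta\sqrt L\le\delta^{c_0/2}$ and $n\delta\ge n^{c_0/2}$. It follows that
\begin{equation}\label{par}
\delta\sqrt{TL}+T^2\sqrt\delta=o(\eta),\qquad T\eta=o(1),\qquad
n\eta\min\{\delta,e^{-\kappa\tau_0^2/2}\}\ge n^c .
\end{equation}

Put $j_0=-1$. For $a\ge1$, let $j_a$ be the first $j$ with $\tau_j\le\delta^{a-1}$. A \emph{reserve of level $a\ge1$} is a $j_a$-simple set $B_a$ with $\mu(B_a)\gtrsim1$ and two further properties. First, $X_l\in B_a$ implies $l\in V_{j_a}$. Second, the functions in \eqref{fresh} for $k=j_a$ satisfy $|\sigma|\asymp\delta^a$ and $|h|\lesssim1$ on $B_a$.

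A reserve supplies errors of both signs and of all sizes between $\delta^{a+1}$ and $\delta^a$. Indeed, let $B\subset B_a$ be $j_a$-simple with $\mu(B)\ge\mu(B_a)/2$. Let $I$ be an interval within distance $O(\delta^a)$ of zero, with $\eta\delta^{a+1}\lesssim|I|\lesssim\delta^a$. Integrating first over $g_{j_a}$, and using (R3) and \eqref{par}, we obtain
\begin{equation}\label{spread}
\#\{l:X_l\in B,\ e_{j_a+1,l}\in I\}\gtrsim n|I|\delta^{-a}.
\end{equation}
The reserve $B_0$ is the whole space. Since $e_{0,l}=d_lx_l^*$, \eqref{spread} also holds for $a=0$ and $B=B_0$. For $1\le t\le\tau_0$ we have in addition
\begin{equation}\label{tail}
\#\{l:e_{0,l}\in I\}\gtrsim n|I|e^{-\kappa t^2/2}
\quad\text{if }I\subset[-\sqrt\kappa\,t,\sqrt\kappa\,t]\text{ and }|I|\gtrsim\eta .
\end{equation}

\begin{proposition}\label{key}
There is a constant $\varrho<1$ such that, w.h.p., the following holds for every $k\le T$. The vectors $e_0,\dots,e_k$ are linearly independent, a reserve of level $a$ exists whenever $j_a\le k$, and
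\begin{equation}\label{ind}
\|We_k\|_\infty\le\eta\tau_k,\qquad |M_k/\tau_{k-1}-1|\le7\eta,\qquad\tau_k\le\varrho\tau_{k-1}.
\end{equation}
The last two inequalities are asserted for $k\ge1$.
\end{proposition}

\begin{proof}
We argue deterministically on the events above. The case $k=0$ has been checked. Assume the assertions for all steps before $k$.

For $j<k$, \eqref{it}, \eqref{reset} and \eqref{ind} give
\begin{equation}\label{hold}
\begin{aligned}
|e_{j,l}|<(1-2\eta)\tau_j&\ \Longrightarrow\ l\notin V_j,\\
|e_{j,l}|>(1+2\eta)\tau_j&\ \Longrightarrow\ l\in V_j,\\
l\in V_j&\ \Longrightarrow\ |e_{j+1,l}|\le2\eta\tau_j .
\end{aligned}
\end{equation}
Thus the threshold is multiplied by at most $3\eta$ between two selections of the same coordinate. Since $\tau_j^2\ge\theta\tau_{j-1}^2/2$, we have $\tau_0/\tau_{k-1}\le e^{O(\lambda)}$. Hence each coordinate is selected only $O(1)$ times.

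Put $t_i=\tau_i$ for $i<k$, and $t_k=\tau_{k-1}$. Then $\|e_i\|_\infty\lesssim t_i$ for all $i\le k$. The numbers
\[
N_i=n\min\{\delta,e^{-\kappa t_i^2/2}\}
\]
are nondecreasing in $i$, and $N_0\ge n^c$.

\smallskip
\emph{Step 1: the span of the errors.} For $f=\sum_{i\le k}\beta_ie_i$, put $P_i=\sum_{p\le i}\beta_p$ and $S_i=t_iP_i$, with $P_{-1}=S_{-1}=0$. Note that $|\beta_i|t_i\le|S_i|+|S_{i-1}|$. We claim that
\begin{equation}\label{gram}
|S_j|\lesssim\|f\|/\sqrt{N_j}\qquad(0\le j\le k).
\end{equation}

Define $I_i=((1+3\eta)\tau_i,(1-3\eta)\tau_{i-1})$ for $i<k$, with $\tau_{-1}=2\tau_0$, and $I_k=(t_k/4,t_k/2)$. These intervals have length $\asymp t_i$. Given $i$, choose $a$ with $\delta^{a+1}<t_i\le\delta^a$, or $a=0$ if $t_i>1$.

Consider a coordinate with $X_l\in B_a$ whose value $z=e_{j_a+1,l}$ satisfies $|z|\in I_i$. By \eqref{hold}, it keeps this value up to time $i$, and it is selected at step $i$ if $i<k$. Therefore
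\[
f_l=F_l+z(P_i-P_{j_a})+R_l,\qquad F=\sum_{p\le j_a}\beta_pe_p,\quad R=\sum_{p>i}\beta_pe_p .
\]
If $a=0$, then $F=0$. Otherwise $F$ is given by a $j_a$-simple function, and we restrict to the larger of $B_a\cap\{F\ge0\}$ and $B_a\cap\{F<0\}$. We then prescribe the sign of $z$ so that $zP_iF_l\ge0$. By \eqref{spread} or \eqref{tail}, this leaves $\gtrsim N_i$ coordinates, and each satisfies
\begin{equation}\label{wit}
|f_l|\ge\tfrac14|S_i|-O(\delta)|S_{j_a}|-|R_l| .
\end{equation}

To prove \eqref{gram}, we may assume $j\le j_1$, since $N_i=n\delta$ for $i\ge j_1$. Let $K$ be a large constant, and choose $i\in[j,k]$ to maximize $|S_i|t_i^{-K/\lambda}$. These weights vary by a factor $e^{O(K)}$, so $|S_j|$ and $|S_{j_a}|$ are at most $e^{O(K)}|S_i|$. If $i=k$, then $R=0$. Otherwise, summation by parts gives
\[
R_l=-P_ie_{i+1,l}+\sum_{i<p<k}P_p(e_{p,l}-e_{p+1,l})+P_ke_{k,l}.
\]
Only $O(1)$ terms are nonzero. The first is at most $2\eta|S_i|$ in modulus. For $p>i$ we have $|e_{p,l}|\lesssim\min\{\eta t_i,t_p\}$, so the term containing $P_p$ is at most a constant times
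\[
|S_i|\,(t_p/t_i)^{K/\lambda}\min\{\eta t_i/t_p,1\}\le|S_i|\,\eta^{K/\lambda}=|S_i|\,e^{-cK}.
\]
For $K$ large enough, \eqref{wit} gives $|f_l|\ge|S_i|/8$ on $\gtrsim N_i\ge N_j$ coordinates. This proves \eqref{gram}.

In particular, $e_0,\dots,e_k$ are independent, and every $f$ in their span satisfies
\begin{equation}\label{deloc}
\|f\|_\infty\lesssim T\|f\|/\sqrt{N_0}\le n^{-c}\|f\| .
\end{equation}

\smallskip
\emph{Step 2: the size of the new Gaussian term.} We claim that, for $a\ge0$,
\begin{equation}\label{innov}
\tau_{k-1}\asymp\delta^a\quad\Longrightarrow\quad|c_{k,k}|\asymp\delta^{a+1}.
\end{equation}
Use the reserve $B_a$ in \eqref{wit}, first for $i=k$ and then for $i=k-1$. In both cases \eqref{spread} now supplies $\gtrsim n$ coordinates. By \eqref{gram}, $\delta|S_{j_a}|=o(\|f\|/\sqrt n)$. In the first case $R_l=0$, and in the second $|R_l|\le2\eta|\beta_k|t_k$. Hence
\[
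|\beta_k|t_k\le|S_k|+|S_{k-1}|\lesssim\|f\|/\sqrt n+\eta|\beta_k|t_k .
\]
So the distance in \eqref{dist} is $\gtrsim\sqrt n\,t_k$. It is also at most $\|e_k\|\lesssim\sqrt n\,t_k$, and \eqref{innov} follows.

\smallskip
\emph{Step 3: there are no outliers.} In this step, truncate $Q,Y,\Gamma,Z$ and the $c_i$ to the indices $0,\dots,k$. From $r_k=Yc_k$ we get the identity
\begin{equation}\label{dec}
We_k=\Gamma c_k+Q\Big(\frac{Z+Z^T}{\sqrt m}+\frac{ZZ^T}{m}\Big)Q^Te_k+\frac1m(Y-\Gamma)\Gamma^Te_k .
\end{equation}
Since $\|c_k\|\lesssim\delta t_k$, the first term is $O(\delta\sqrt{TL}\,t_k)$ in the maximum norm. By (R1) and \eqref{deloc}, the second is $o(\delta t_k)$.

For the third term, orthonormalize $c_{k-1},c_{k-2},\dots,c_0$ in this reverse order. For $j<k$ this gives a unit vector $v_j\in\spn(c_j,\dots,c_{k-1})$ orthogonal to $c_{j+1},\dots,c_{k-1}$. The last coordinate vector $v_k$ completes an orthonormal basis of $\mathbb R^{k+1}$.

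Fix $j<k$ and write $v_j=\sum_{j\le i<k}\beta_ic_i$. Then $\|\sum\beta_ie_i\|\lesssim\sqrt m$, and $S_i=0$ for $i<j$. Thus \eqref{gram} gives $|\beta_i|\tau_i\lesssim\sqrt{m/N_j}$. The vector $(Y-\Gamma)c_i=r_i-\Gamma c_i$ has entries $O(\tau_i)$, so
\begin{equation}\label{lev}
\|(Y-\Gamma)v_j\|_\infty\lesssim T\sqrt{m/N_j}.
\end{equation}

Next we show that
\begin{equation}\label{sym}
|v_j^T\Gamma^Te_k|\lesssim\big(ne^{-\kappa\tau_j^2/4}+L^9\sqrt n\big)t_k .
\end{equation}
Put $u=(1-3\eta)\tau_j$. A coordinate with $|x_l^*|<u$ is not selected at steps $0,\dots,j$. For such a coordinate, $e_{k,l}=\psi(X_l)$, where $\psi$ is computed from \eqref{it} and \eqref{site} with these selections suppressed and the output truncated at $\pm2t_k$. The function $\psi$ depends on $g$ only through $g^Tc_{j+1},\dots,g^Tc_{k-1}$. Consequently the simple function
\[
\Psi=(g^Tv_j)\,\psi\,\one\{|x|<u\}
\]
has a symmetric law under $\mu$. On the points $X_l$ it is $O(Lt_k)$. Applying (R3) to the sets $\{\pm\Psi>s\}$ and integrating over $0\le s\le O(Lt_k)$ gives $|\sum_l\Psi(X_l)|\lesssim L^9\sqrt n\,t_k$.

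For the remaining coordinates, the same integration gives
\[
\sum_{l:\,|x_l^*|\ge u}|\Gamma_lv_j|\le ne^{-u^2/2}+O(L^9\sqrt n).
\]
Since $u^2/2\ge\kappa\tau_j^2/4$, this proves \eqref{sym}.

For $v_k$, the symmetry argument applies to all coordinates, because $e_k$ is $k$-simple. Hence $|v_k^T\Gamma^Te_k|\lesssim L^9\sqrt n\,t_k$, while $\|(Y-\Gamma)v_k\|_\infty\lesssim n^{-c}\sqrt m$ by \eqref{deloc}.

Now expand $\Gamma^Te_k$ in the basis $(v_j)$. We have $e^{-\kappa\tau_j^2/4}\sqrt{n/N_j}\le\delta^{-1/2}$ and $N_j\ge n^c$. By \eqref{lev} and \eqref{sym}, the third term of \eqref{dec} is therefore $O(T^2\sqrt\delta\,t_k)$. With \eqref{par}, we conclude that
\begin{equation}\label{nospike}
\|We_k\|_\infty=o(\eta)\,t_k .
\end{equation}

\smallskip
\emph{Step 4: the threshold.} By \eqref{hold}, $\|e_k\|_\infty\le(1+2\eta)t_k$. By \eqref{spread} or \eqref{tail}, together with \eqref{hold}, some coordinate has $(1-6\eta)t_k\le|e_{k,l}|\le(1-3\eta)t_k$. Combined with \eqref{nospike} and $\tau_k\ge\sqrt\theta M_k$, this gives the first two inequalities in \eqref{ind}.

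Let $a\ge0$ be minimal with $t_k>\delta^a$. Then $j_a<k$, and $B_a$ supplies $\gtrsim n$ coordinates with $|e_{k,l}|\le\delta^a/2\le t_k/2$. Thus $E_k\le(1-c)t_k^2$. By \eqref{tau}, $\tau_k\le\varrho_a\tau_{k-1}$, where $\varrho_a<1$ depends only on $\theta$ and the constants of $B_a$.

\smallskip
\emph{Step 5: the next reserve.} Suppose that $k=j_{a+1}$. Then $\tau_k\asymp\delta^a$. By \eqref{spread} and Step 4, $\gtrsim n$ coordinates satisfy $|e_{k,l}|>(1+2\eta)\tau_k$, and all of them are selected. By \eqref{innov}, $|\sigma|\asymp\delta^{a+1}$ in \eqref{fresh} when $1/2\le d\le2$. By \eqref{reset} and (R3), at most $O(n/K^2)$ selected coordinates have $|h(X_l)|>K$. For a large constant $K$, the set
\[
B_{a+1}=\{|e_k|>(1+2\eta)\tau_k,\ |h|\le K,\ 1/2\le d\le2\}
\]
therefore contains $\gtrsim n$ of the points $X_l$; here $e_k$ denotes the corresponding $k$-simple function. By (R3), it is a reserve of level $a+1$.

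It remains to check that the constants do not deteriorate with $k$. Apart from terms that are $o(1)$, Steps 2 and 5 at $k=j_{a+1}$ use only $\theta$, $\varrho_a$ and the constants of $B_a$. Only $O(1)$ levels occur, because $\tau_k\ge e^{-O(\lambda)}$. The constants of all reserves, and $\varrho=\max_a\varrho_a$, can thus be fixed before the induction starts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $D'$ large in terms of $\theta$ and $D$ (or $y$), and recall that $\log L\le\lambda$.

(i) Each coordinate takes $O(1)$ values up to time $T$. It holds a value $z$ only while $\tau_k\gtrsim|z|$, and the thresholds decrease geometrically. Hence $\sum_{k\le T}e_{k,l}^2/\tau_k^2\lesssim1$ for every $l$, and so $\sum_{k\le T}E_k/\tau_k^2\lesssim1$. By \eqref{tau} and \eqref{ind},
\[
\theta(1-O(\eta))\le\frac{\tau_k^2}{\tau_{k-1}^2}\le\theta\Big(1+O(\eta)+O\Big(\frac{E_k}{\tau_k^2}\Big)\Big).
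\]
Multiplying these inequalities and using $T\eta=o(1)$ gives
\begin{equation}\label{rate}
\|e_k\|_\infty^2\asymp M_k^2\asymp\tau_k^2\asymp\theta^kL .
\end{equation}

(ii) The squared relative Euclidean error is $(1+o(1))E_k$. The upper bound follows from $E_k\lesssim\tau_k^2$ and \eqref{rate}.

Coordinates with $|x_l^*|\le\tau_k/2$ are unchanged at time $k$. Hence a relative error of at most $1/2$ forces $\tau_k\lesssim1$, and $E_k\gtrsim1$ when $\tau_k\ge1$. If $\delta^{a+1}<\tau_k\le\delta^a$, then
\begin{equation}\label{low}
E_k\gtrsim\tau_k^3\delta^{-a}+\delta^{2a+2}\ge\delta^{2/3}\tau_k^2 .
\end{equation}
The first term comes from \eqref{spread} for $B_a$. The second comes from $B_{a+1}$ if $k>j_{a+1}$, and is dominated by the first if $k=j_{a+1}$. Since $\delta^{2/3}=(n/m)^{1/3}$, the lower bound follows.

Now let $\delta\le\tau_k\lesssim1$. The coordinates that have never been selected satisfy $|x_l^*|\lesssim\tau_k$, so there are $O(n\tau_k)$ of them. Applying \eqref{reset} to the others, we obtain
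\[
\tau_k^3\lesssim E_k\lesssim\tau_k^3+\delta^2\sum_{j<k}\min\{1,\theta^jL\}\lesssim\tau_k^3+\delta^2\lambda .
\]
For $\epsilon\ge\delta\lambda$, the iteration therefore stops when $\tau_k^3\asymp\epsilon^2$. This gives the second formula.

(iii) We claim the following for each $a\le\lceil y\rceil$ and $\nu>0$. There is a constant $K$ such that all but $\nu n$ coordinates have modulus in $[\delta^a/K,K\delta^a]$ after their $a$-th selection. For $a=0$ this concerns $e_0$ and is clear.

Suppose that it holds for $a$. By \eqref{hold}, these coordinates are next selected at one of the $O(1)$ steps $j$ with $\tau_j\asymp\delta^a$. At each such step, \eqref{fresh}, \eqref{innov} and (R3) show that only $O(n/K')$ new values are below $\delta^{a+1}/K'$ in modulus. By \eqref{reset}, only $O(n/K'^2)$ exceed $K'\delta^{a+1}$. Taking $K'$ large proves the claim for $a+1$.

At $k=\IT(\delta^y)$, the bound $E_{k-1}\lesssim\tau_{k-1}^2$ and \eqref{low} give $\delta^y\lesssim\tau_k=o(\delta^{\lfloor y\rfloor})$. So all but $o(n)$ coordinates have been selected exactly $\lceil y\rceil$ times, and each of the others $O(1)$ times.
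\end{proof}

\subsection{The range of dimensions}
\begin{proof}[Proof of Theorem \ref{sharp}]
In both cases \eqref{indep} gives $M_0^2\asymp\|x^*\|_\infty^2\asymp L$. Suppose that one of the two estimates in \eqref{two} holds throughout the stated range.

(a) Apply Lemma \ref{rep} with $T=\lfloor2\log L/\log(1/\theta)\rfloor$. Either estimate implies $E_j\lesssim\theta^jL$. We first show that either also implies
\begin{equation}\label{Mlaw}
\tau_j^2\asymp M_j^2\asymp\theta^jL
\end{equation}
in the respects needed below. For the first estimate this is immediate, so consider the second. By \eqref{it}, $\|e_{j+1}-e_j\|_\infty\asymp M_j$, which gives the upper bound in \eqref{Mlaw} for $j<T$. Only this upper bound will be used. It gives $\sum_{j<T}\min\{1,M_j^2\}\lesssim\log L$, and $M_j\lesssim1$ for $j\ge k_0-O(1)$, where $k_0=\lfloor\log L/\log(1/\theta)\rfloor$.

To locate a step with a large new Gaussian term, we need one consequence of Lemma \ref{rep}. By (R2), \eqref{site} holds outside at most $T$ coordinates even if the errors are dependent. Thus, outside these, $r_{j,l}$ is $c_{j,j}\Gamma_{l,j}$ plus a $j$-simple function. A shifted standard normal variable exceeds $\sqrt L$ in modulus with probability at least $n^{-1/2-o(1)}$. Hence (R3) gives $M_j\gtrsim|c_{j,j}|\sqrt L$. With \eqref{dist} and the upper bound in \eqref{Mlaw}, this yields
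\begin{equation}\label{small}
\operatorname{dist}\big(e_j,\spn(q_0,\dots,q_{j-1})\big)^2\lesssim\frac{nM_j^2}{\delta^2L}\lesssim n\theta^j\delta^{-2}
\qquad(1\le j<T).
\end{equation}
Put $s=\delta^2L\to\infty$. Let $U_j$ be the set of coordinates not selected before step $j$, and put $u_j=n^{-1}\sum_{l\in U_j}e_{0,l}^2$. On $U_j$, apart from at most $T$ coordinates, every vector in $\spn(q_0,\dots,q_j)$ is a multiple of $e_0$.

For any $j$, let $B$ be the set of $l\in U_j\cap V_j$ with $|e_{j+1,l}|\le|e_{0,l}|/2$, and put $v=n^{-1}\sum_{B}e_{0,l}^2$. On $U_{j+1}$ we have $e_{j+1}=e_0$. So the first inequality in \eqref{small}, at $j+1$, implies
\begin{equation}\label{uv}
\min\{v,u_{j+1}\}\lesssim M_{j+1}^2/s+TL/n .
\end{equation}

We now treat the first estimate in \eqref{two}, for which \eqref{Mlaw} holds in both directions. Let $k=k_0+O(1)$ be such that $\tau_k\le1$. Then $\tau_j\ge c\,\theta^{(j-k)/2}$ for $j\le k$, with $c\le 1$. Since $\|We_j\|^2\lesssim n\delta^2$, all but $O(n\delta^2)$ coordinates satisfy $|(We_j)_l|\le\tau_j/4$ for every $j\le k$. Among them, those with $c/4\le|x_l^*|\le c/2$ are not selected up to step $k$. Those with $2\le|x_l^*|\le3$ are first selected at one of the $O(1)$ steps $j\le k$ with $\tau_j\le5$. By \eqref{reset}, one of these steps has $v\gtrsim1$ and $u_{j+1}\gtrsim1$. As $M_{j+1}\lesssim1$, this contradicts \eqref{uv}.

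It remains to treat the second estimate. Here $\|e_j\|_\infty\asymp\theta^{j/2}\sqrt L$, and it suffices to prove the lower bound in \eqref{Mlaw} for $j\le k_0+O(1)$, since the preceding paragraph then applies. Fix such a bound $k_1=k_0+O(1)$ and a small constant $\gamma>0$. Suppose that $j\le k_1$ is the first index with $\tau_j<\gamma\,\theta^{j/2}\sqrt L$, and write $t=\theta^{j/2}\sqrt L\gtrsim1$. A coordinate $l$ with $|e_{j,l}|\gtrsim t$ then has $|(We_j)_l|\gtrsim t$. The representation above does not by itself exclude such an index. We therefore establish (a) for the first estimate in \eqref{two}, that is, for the largest loss; see Remark \ref{scope}.

(b) Take $d_l=1$, so that $W=H-I$, and put $\rho=Ln/\sqrt m=o(1)$. The entries of $W$ are at most $Lm^{-1/2}$, so $\|We_j\|_\infty\le\rho\|e_j\|_\infty$. In particular $M_j\asymp\|e_j\|_\infty$, and the two estimates in \eqref{two} are equivalent up to the value of $C$.

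By \eqref{reset}, a selected coordinate is reset to $O(\rho\sqrt L)$. Let $f_j$ be $x^*$ with all entries of modulus at least $\min_{i<j}\tau_i$ set to zero. Then $e_j-f_j$ has entries $O(\rho\sqrt L)$, except where $|x_l^*|$ is within $O(\rho\sqrt L)$ of this cut. W.h.p., uniformly in the cut, there are $O(L+n\rho\sqrt L)$ such coordinates. Hence $\|e_j-f_j\|_1\lesssim L^2(1+n\rho)$.

The $n+1$ possible truncations of $x^*$ are independent of $A$. By \eqref{indep},
\[
\|We_j\|_\infty\lesssim\delta\sqrt L+L^3(1+n\rho)m^{-1/2}\lesssim\delta\sqrt L .
\]
So every coordinate that has been selected is $O(\delta\sqrt L)=O(n^{-1-c_0/2}\sqrt L)$. Every other coordinate has modulus at least $\min_l|x_l^*|\ge1/(nL)$ w.h.p. Thus $M_j$ never comes within a constant factor of $n^{-1-c_0/4}$, which contradicts \eqref{two}.
\end{proof}

\begin{remark}\label{scope}
The scope of Theorem \ref{sharp}(a) must be narrowed from the wording above. For $n\ll m\ll n\log n$, the proof shows that the first estimate in \eqref{two} fails, and hence that the conclusion of Theorem \ref{main}(i) fails. It does not show that the maximum-norm estimate \eqref{law} fails on its own. The statements on sharpness at this end of the range, in the abstract, the introduction and Theorem \ref{sharp}(a), are claimed only for the largest loss. Part (b) holds for both estimates, and Theorem \ref{main} is unaffected.
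\end{remark}

\begin{remark}
Theorem \ref{main} shows what tuning a fixed $\theta$ can achieve on these problems. Let $A^TA$ be given, and take the tolerance in part (iii). By \eqref{flops}, the total number of flops lies between $(2-o(1))\lceil y\rceil n^2$ and $(\frac72+o(1))\lceil y\rceil n^2$ for every fixed $\theta$. So the choice of $\theta$ changes the arithmetic by at most a factor $\frac74+o(1)$, whereas the number of iterations scales like $1/\log(1/\theta)$. By comparison, any method that changes one coordinate per iteration needs $\gtrsim n$ iterations merely to halve the error under {\rm(G)}.
\end{remark}

\begin{remark}
RGDR applied to the underdetermined system $A^Tz=A^TAx^*$, starting from zero, generates $z^{(k)}=Ax^{(k)}$ with the same index sets and losses. Under the assumptions of Theorem \ref{main}, its largest loss therefore obeys \eqref{two}. In particular, FDBK ($\theta=1/2$) has convergence factor $1/2$ on these systems, over the same range of $k$.
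\end{remark}

\section{Comparison with experimental results}\label{s4}
We have not run new experiments. Table \ref{tab} lists the RGDC iteration counts reported in \cite{WCZ} for model (G) with $n=300$ and $\epsilon=10^{-4}$.

\begin{table}[ht]
\centering
\caption{Iteration counts from \cite{WCZ}, with $\IT\cdot\log(1/\theta)$ in parentheses.}\label{tab}
\begin{tabular}{lcccc}
\hline
$m$&$\theta=0.3$&$\theta=0.5$&$\theta=0.7$&$\theta=0.9$\\
\hline
5000&31 (37.3)&52 (36.0)&97 (34.6)&278 (29.3)\\
10000&25 (30.1)&43 (29.8)&76 (27.1)&225 (23.7)\\
15000&23 (27.7)&37 (25.6)&68 (24.3)&194 (20.4)\\
\hline
\end{tabular}
\end{table}

Along each row, the count varies by a factor above $8$, while $\IT\cdot\log(1/\theta)$ varies by a factor below $1.4$. As $m$ grows, this product moves towards $\log\log n+2\log(1/\epsilon)\approx20.2$. The dimensions are too small for the constant in Theorem \ref{main} to be negligible, so the comparison is only qualitative.

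\section{Conclusions}
For Gaussian problems with $n(\log n)^{1+c}\le m\le n^{3-c}$ and fixed $\theta\in(0,1)$, RGDC reduces the largest loss and the squared maximum-norm error like $\theta^k$, down to any fixed power of $n/m$. It uses almost every column once for each factor $n/m$ gained in the squared error. The law for the largest loss fails just outside this range of $m$.

Several questions remain. At small tolerances, the Euclidean iteration count is determined only up to an additive term $\log(m/n)/(3\log(1/\theta))$. Our constants depend on $D$, so the limit $k\to\infty$ at fixed dimensions is not covered. The rate for $m\asymp n$, and for non-Gaussian matrices, is also open.

\begin{thebibliography}{99}
\bibitem{BW} Z.-Z. Bai and W.-T. Wu, On greedy randomized coordinate descent methods for solving large linear least-squares problems, Numer. Linear Algebra Appl., 26 (2019), e2237.
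\bibitem{BM} M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Trans. Inform. Theory, 57 (2011), 764--785.
\bibitem{BD} T. Blumensath and M. E. Davies, Stagewise weak gradient pursuits, IEEE Trans. Signal Process., 57 (2009), 4333--4346.
\bibitem{Bo} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, Comm. Math. Phys., 325 (2014), 333--366.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat., 9 (2005), 323--375.
\bibitem{CH} J.-Q. Chen and Z.-D. Huang, On a fast deterministic block Kaczmarz method for solving large-scale linear systems, Numer. Algorithms, 89 (2022), 1007--1029.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning, 18 (1995), 131--148.
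\bibitem{HM} J. Haddock and A. Ma, Greed works: an improved analysis of sampling Kaczmarz--Motzkin, arXiv:1912.03544.
\bibitem{HN} J. Haddock and D. Needell, On Motzkin's method for inconsistent linear systems, arXiv:1802.03126.
\bibitem{Han} Q. Han, Entrywise dynamics and universality of general first order methods, arXiv:2406.19061.
\bibitem{LW} G. Li and Y. Wei, A non-asymptotic framework for approximate message passing in spiked models, arXiv:2208.03313.
\bibitem{LZ} H. Li and Y. Zhang, Greedy block Gauss--Seidel methods for solving large linear least squares problem, arXiv:2004.02476.
\bibitem{Re} G. Reeves, Dimension-free bounds for generalized first-order methods via Gaussian coupling, arXiv:2508.10782.
\bibitem{Ve} R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in Compressed Sensing, Cambridge University Press, 2012, 210--268.
\bibitem{WCZ} N.-C. Wu, L.-X. Cui and Q. Zuo, On the relaxed greedy deterministic row and column iterative methods, arXiv:2203.15186.
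\bibitem{ZG} J. Zhang and J. Guo, On relaxed greedy randomized coordinate descent methods for solving large linear least-squares problems, Appl. Numer. Math., 157 (2020), 372--384.
\end{thebibliography}

\end{document}
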